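# Learning the Eigenvalues of a Coercive Unbounded Operator Without Its Eigenbasis: Minimax Rates up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown positive self-adjoint operator is observed in white noise on $N$ Gaussian inputs. The input covariance has known eigenvectors and eigenvalues of order $k^{-2\alpha}$; the eigenvectors of the operator are unknown. Its quadratic form is assumed comparable, with condition number $\kappa>1$, to the diagonal form with weights $k^m$, where $0<m<\alpha-1/2$. Its inverse is assumed to satisfy a regularity estimate of order $s>0$ with a sufficiently large constant. Put $\beta=2(\alpha-m)+1$ and $n=N/j^\beta$. We prove that the minimax relative error for the $j$th eigenvalue is

$$n^{-1/2}+n^{-2s/\beta}\exp\Big(-\frac2\beta\sqrt{s\lambda\log n}\Big),\qquad \lambda=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},$$

up to a power of $\log n$, uniformly over all $j$ for which $n$ exceeds a constant. The convergence factor of the conjugate gradient method thus appears in a statistical limit that binds every estimator. The same rate governs recovery of the inverse in weak operator norms, also when $m\le0$ and $\alpha>1/2$. For spectral measures of the resolvent, the compact ($m<0$) and unbounded ($m>0$) classes admit algebraic rates, whereas the bounded class ($m=0$) has minimax rate $1/\log N$. The lower bounds use nonlocal operators.

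**Key words.** operator learning, eigenvalue estimation, minimax rates, unbounded operators, multilevel methods

**AMS subject classifications.** 62G20, 62C20, 47A75, 65F10

## 1. Introduction

An unbounded operator is seldom learned only to be applied to new inputs. One also wants to solve equations with it, or to know its natural frequencies and decay rates. This paper determines how accurately that can be done for a class of positive self-adjoint operators $L$ on a separable Hilbert space $H$. The data are

$$y_i=Lx_i+\eta_i,\qquad i=1,\dots,N,\tag{1.1}$$

with Gaussian inputs $x_i$ and white noise $\eta_i$.

De Hoop, Kovachki, Nelsen, and Stuart [9] used this model to compare compact, bounded, and unbounded operators. They take the eigenbasis of $L$ as known, so that the problem separates into one scalar regression per eigenvalue. They leave open non-diagonal targets, unknown bases, and recovery of the inverse from noisy forward data. Continuous spectrum also lies outside their model. These restrictions lead to a common question:

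*How well can the spectrum of an operator be learned when its eigenvectors are unknown?*

Without diagonal structure, even the lowest eigenvalue depends nonlinearly on the action of $L$ at all frequencies. This includes frequencies that the inputs barely excite, and an unbounded operator is largest there.

Several works remove the diagonal assumption when the target is the operator itself. Hilbert–Schmidt losses are treated in [15, 18], Sobolev operator norms in [5, 7], and pseudo-differential operators in [6]. Inverse problems with a noisy operator are studied by Galerkin methods in [12, 14], with loss in a strong norm of the solution. Upper bounds for Koopman eigenvalues are given in [17]. The price of an unknown eigenbasis is also central to spectrum estimation for finite-dimensional quantum states [2].

The closest precursor is the work of Kong and Valiant [16]. They estimate a quadratic form in the inverse of a well-conditioned $d$-dimensional covariance to accuracy $\epsilon$ from about $d^{1-1/\log(1/\epsilon)}$ samples, and prove a corresponding lower bound. Their method, like that of higher-order influence functions [23], estimates polynomials in a matrix that cannot itself be learned. We use that principle across many coupled scales. Our estimator also draws on cascadic multigrid [4], the heavy-ball iteration [22], the quadratic accuracy of Galerkin approximations [1], and cross-fitting [20]. Our hard instances are randomized block versions of the tridiagonal quadratics used in optimization lower bounds [19].

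### 1.1. Our Contributions

All statements refer to the coercive, regular class of Definition 2.2, under Assumption 2.1. The lower bounds require its regularity constant to be large enough.

1. For unbounded operators we find the minimax error of every eigenvalue, up to logarithms. It depends on $N$ and $j$ through one effective sample size, $N/j^\beta$.
2. Above a regularity threshold, not knowing the eigenbasis costs a factor of order $j$ in sample size. Below it, even the lowest eigenvalue has a nonparametric rate. We identify both its exponent and the exact constant in its subpolynomial factor.
3. We obtain the same rates for learning the inverse from forward data in weak operator norms, whether $L$ is compact, bounded, or unbounded.
4. For spectral measures, we show that the bounded class is exponentially harder than the other two.

Section 2 sets up the model and the estimators. Section 3 states the results, Section 4 interprets them, and Section 5 lists what remains open. The proofs are in Appendix A, and auxiliary results are in Appendix B.

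## 2. Problem Formulation

### 2.1. Preliminaries

Let $\{\phi_k\}_{k\ge1}$ be a known orthonormal basis of the real Hilbert space $H$. Define $D\phi_k=k\phi_k$, and let $\mathcal H^t$ be the Hilbert scale with norm $\|D^t\cdot\|$. For real $K\ge1$, let $P_K$ be the orthogonal projection onto $\operatorname{span}\{\phi_k:k\le K\}$, and let $Q_K=I-P_K$.

For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. We write $m_+=\max\{m,0\}$, and $\mathsf W_1$ for the Wasserstein distance. A random variable $S$ is *$\sigma^2$-subgaussian* if $\mathbb Ee^{zS}\le e^{\sigma^2z^2/2}$ for all real $z$.

The constants $c,C>0$ may depend on all fixed model parameters, but never on $N$, $j$, or the unknown operator. The same holds for $\asymp$, $O(\cdot)$, and $o(\cdot)$.

### 2.2. Theorem Setting

**Assumption 2.1.** In (1.1), the inputs are i.i.d. $\mathcal N(0,\mathcal C)$, where $\mathcal C\phi_k=\sigma_k^2\phi_k$ and $\sigma_k\asymp k^{-\alpha}$. The noise coordinates are i.i.d. $\mathcal N(0,\gamma^2)$ and independent of the inputs, with $\gamma>0$ fixed. The order $m\in\mathbb R$ of the operator satisfies $\alpha>1/2+m_+$.

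The last inequality is the condition required in [9] for eigenvalues of order $k^m$.

**Definition 2.2 (Operator Class).** Fix $0<a<b$ and $s,R>0$. Let $\mathscr M$ be the set of self-adjoint operators $M$ on $H$ such that

$$aI\preceq M\preceq bI,\qquad \|Q_KM^{-1}P_k\|\le R\,(k/K)^s\quad\text{for all }1\le k\le K.\tag{2.1}$$

The target is $L=D^{m/2}MD^{m/2}$ with $M\in\mathscr M$.

The inputs lie in $\mathcal H^{m/2}$ almost surely, so (1.1) is well defined coordinatewise. The operator $L$ is compact if $m<0$. If $m=0$, it is bounded and may have continuous spectrum. If $m>0$, it is the unbounded self-adjoint operator with form domain $\mathcal H^{m/2}$. Its eigenvalues $\ell_1\le\ell_2\le\cdots$ then satisfy $aj^m\le\ell_j\le bj^m$.

*Remark 2.3.* The first condition in (2.1) is coercivity, and the second is a weak form of elliptic regularity. The latter holds whenever $L^{-1}:\mathcal H^{s-m/2}\to\mathcal H^{s+m/2}$ has norm at most $R$. For example, take the Fourier basis of the $d$-dimensional torus, ordered by frequency. If $A$ is symmetric, Lipschitz, and uniformly elliptic, then $I-\nabla\cdot(A\nabla)$ belongs to such a class with $m=2/d$ and $s=1/d$. No commutation between $L$ and $\mathcal C$ is assumed. ◊

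Fix $p>s$. For $j\in\mathbb N$, define the weight $\Theta_j\phi_k=\min\{1,j/k\}^p\phi_k$.

**Definition 2.4 (Minimax Risks).** With infima over all estimators based on (1.1), set

$$\mathcal R^{\rm inv}_{N,j}=\inf_{\widehat\Psi}\sup_{M\in\mathscr M}\mathbb E\|\widehat\Psi-\Theta_jM^{-1}\Theta_j\|,\qquad 
\mathcal R^{\rm eig}_{N,j}=\inf_{\hat\ell}\sup_{M\in\mathscr M}\mathbb E\frac{|\hat\ell-\ell_j|}{\ell_j}.$$

The second risk is considered only for $m>0$.

The first risk measures the inverse on frequencies up to about $j$. For $j=1$, its loss is the error in $L^{-1}$ as a map $\mathcal H^{q}\to\mathcal H^{-q}$, where $q=p-m/2$.

### 2.3. Estimators

Throughout, put

$$\beta=2(\alpha-m)+1>2,\qquad n=\frac N{j^\beta},\qquad \rho=e^{-\lambda}=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad \tau=\frac\lambda s.$$

Write $\bar a=(a+b)/2$ and $w=(b-a)/2$. Then $M=\bar aI-wT$ with $\|T\|\le1$, and $\rho+\rho^{-1}=2\bar a/w$.

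We use the resolutions $K_i=je^{\tau i}$ and the projections $\mathsf P_i=P_{K_i}$ for $i\ge0$, with $\mathsf P_{-1}=0$. Thus $(j/K_i)^s=\rho^i$. Define

$$r_0=\Big\lceil\frac{\log n}{\beta\tau}\Big\rceil,\qquad r_*=\frac1\beta\sqrt{\frac{\log n}\tau},\qquad\text{so that}\qquad \rho^{2(r_0+r_*)}\asymp n^{-2s/\beta}e^{-\frac2\beta\sqrt{s\lambda\log n}}.\tag{2.2}$$

**Regression.** Take $N'\ge8$ samples and a resolution $K\le N'/2$. Regress the first $\lfloor K\rfloor$ output coordinates on the first $\lfloor N'/2\rfloor$ input coordinates by least squares. Using extra regressors to control omitted variables is a device also found in [7]. Keep the lower triangle of the leading square block and reflect it, obtaining a symmetric matrix $\widehat L$. Set

$$\widehat M=D^{-m/2}\widehat LD^{-m/2},\qquad W=\widehat M-P_KMP_K.\tag{2.3}$$

**Two independent multilevel solves.** Let $V$ be a given finite-rank operator. To estimate $V^*M^{-1}V$, split the data into $2t+1$ batches of size $\lfloor N/(2t+1)\rfloor$, and form (2.3) at resolution $K_t$ from each batch. Starting from $U_{-1}=U_0=0$, use the first $t$ estimates in the iteration

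$$U_{i+1}=(1+\rho^2)U_i-\rho^2U_{i-1}+\frac{2\rho}{w}\,\mathsf P_{i+1}(V-\widehat M_iU_i),\qquad 0\le i<t.\tag{2.4}$$

Put $U=U_t$. Compute an independent copy $U'$ from the next $t$ batches. With $\widehat M_*$ from the last batch, output

$$\widehat\Psi_V=V^*U+U'^*V-U'^*\widehat M_*U.\tag{2.5}$$

The number of steps will be just below $r_0+r_*$.

## 3. Convergence Theory

The rate function is

$$\mathcal E(n)=n^{-1/2}+n^{-2s/\beta}\exp\Big(-\frac2\beta\sqrt{s\lambda\log n}\Big).$$

### 3.1. Upper Bounds

**Theorem 3.1.** *Let Assumption 2.1 hold, let $\mathscr M$ be as in Definition 2.2, and let $p>s$. There are constants $C,n_0$ such that, for all $N,j$ with $n=N/j^\beta\ge n_0$,*

$$\mathcal R^{\rm inv}_{N,j}\le C(\log n)^C\,\mathcal E(n).$$

*If $m>0$, the same bound holds for $\mathcal R^{\rm eig}_{N,j}$. If $s>\beta/4$, both bounds hold without the logarithmic factor.*

### 3.2. Lower Bounds

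**Theorem 3.2.** *In the setting of Theorem 3.1, there is $R_0=R_0(a,b,s)$ with the following property. If $R\ge R_0$, there are $c,n_0>0$ such that, for all $N,j$ with $n=N/j^\beta\ge n_0$,*

$$\mathcal R^{\rm inv}_{N,j}\ge c\,\mathcal E(n).$$

*If $m>0$, the same bound holds for $\mathcal R^{\rm eig}_{N,j}$. For $j=1$, it holds already for estimating the scalar $\langle\phi_1,M^{-1}\phi_1\rangle$.*

**Corollary 3.3 (Solution Operator).** *Let Assumption 2.1 hold with $0<s<m/2$ and $R\ge R_0$. For large $N$, the minimax risk for $L^{-1}$ in operator norm lies between $c\,\mathcal E(N)$ and $C(\log N)^C\mathcal E(N)$. The same is true for the Bochner norm $\|\cdot\,\mathcal C'^{1/2}\|_F$, for every positive definite trace-class test covariance $\mathcal C'$ that is diagonal in $\{\phi_k\}$.*

### 3.3. Bounds for Spectral Measures

Let $\mu_L$ be the spectral measure of $(I+L)^{-1}$ at the vector $\phi_1$. This is a probability measure on $[0,1]$ for every order $m$.

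**Theorem 3.4.** *Let Assumption 2.1 hold, with any $s>0$ and with $R\ge R_0$, where $R_0=R_0(a,b,s)$ is enlarged if necessary. As $N\to\infty$,*

$$\inf_{\hat\mu}\sup_{M\in\mathscr M}\mathbb E\,\mathsf W_1(\hat\mu,\mu_L)\ \begin{cases}\le CN^{-c},&m\ne0,\\ \asymp1/\log N,&m=0.\end{cases}$$

## 4. Discussion

Assume throughout this section that $R\ge R_0$.

**The value of a known eigenbasis.** Let $m>0$. If $L$ is known to be diagonal in $\{\phi_k\}$, scalar regression estimates $\ell_j$ with relative error of order $j^{\alpha-m}N^{-1/2}=(jn)^{-1/2}$. For $s>\beta/4$, our theorems replace this by $n^{-1/2}$. For every $s$, the relative risk tends to zero exactly when $j=o(N^{1/\beta})$; necessity uses that minimax risks are nonincreasing in $N$. The corresponding diagonal range is $j=o(N^{1/(\beta-1)})$.

The experiments in [9] use $m=2$ and $\alpha=9/2$, so that $\beta=6$. With $s=1$, the exponent for the lowest eigenvalue falls from $1/2$ to $1/3$.

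**The threshold.** Let $\bar s=s+m/2$ denote the smoothness of solutions. The threshold $s=\beta/4$ becomes $\bar s=\alpha/2+1/4$, which does not involve the order of $L$. Below it, the exponent is $(2\bar s-m)/(2\alpha-2m+1)$. This decreases in both $m$ and $\alpha$. Smoother training inputs improve the in-distribution prediction rate in [9], but here they make the inverse harder to learn.

**Why the conjugate gradient factor appears.** The noise bound for $\widehat M$ reaches order one at resolution $K_{r_0}\asymp N^{1/\beta}$. Each further step of (2.4) reduces the deterministic error by $\rho$, while $r$ further steps can amplify the noise by about $e^{\beta\tau r^2/4}$. The individual solves therefore deteriorate.

Their errors, however, are independent and spread over about $N^{1/\beta}$ coordinates. Pairing them in (2.5) gains a factor $(j/N^{1/\beta})^{1/2}=n^{-1/(2\beta)}$. This compensates for both amplifications until $r=r_*$.

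The lower bound meets the same balance. It attaches a chain of random subspaces to an eigenspace and shows that the end of a chain of length $r_*$ cannot be detected.

**The ordering of operator types.** In prediction error, [9] finds that difficulty increases from compact to bounded to unbounded operators. Theorem 3.4 gives a different order for spectral measures. Accuracy $\epsilon$ takes polynomially many samples in the two outer cases, and $e^{\Theta(1/\epsilon)}$ samples in the bounded case.

## 5. Conclusion

For the coercive, regular class (2.1), we have determined the minimax error of each eigenvalue of an unbounded operator, and of the inverse in weak norms, up to logarithms.

Several limitations remain. The upper bounds apply to differential operators in the class, but the lower bounds do not exclude faster rates for that smaller family. A logarithmic gap remains when $s\le\beta/4$. The estimators use the class parameters and include nearest-point steps whose computational cost we have not analyzed. Sharp rates for individual eigenvalues of compact operators are not addressed.

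## Appendix A. Proofs of Main Results

A *nearest point* of $\mathscr M$, in a given separable pseudometric, means the first element of a fixed countable dense subset whose distance is within $1/N$ of the infimum. This choice is measurable. It increases the error by at most a factor of two, plus $1/N$. We write $\Theta=\Theta_j$ and take $n$ large throughout.

### Proof of Theorem 3.1

**Step 1: A regularity seminorm.** For a bounded operator $V$, let

$$[V]=\sup_{M\in\mathscr M}\ \sup_{i\ge-1}\ \rho^{-i}\|(I-\mathsf P_i)M^{-1}V\|.$$

For $k\ge j$ we have $[P_k]\le C(k/j)^s$. To see this, use the second condition in (2.1) when $K_i\ge k$, and $\|M^{-1}\|\le1/a$ otherwise. Also $[VA]\le[V]\|A\|$. Since $p>s$, summing over dyadic frequency bands gives

$$[\Theta]+[\Theta P_k]\le C,\qquad [\Theta Q_k]\le C(j/k)^{p-s}\qquad(k\ge j).\tag{A.1}$$

**Step 2: A pilot estimator.** Form (2.3) from all the data at resolution $K=K_{r_0}\le CN^{1/\beta}$. Let $\widetilde M\in\mathscr M$ be a nearest point to $\widehat M$ in the seminorm

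$$\Delta(E)=\sum_{i,l=0}^{r_0}\rho^{i+l}\|\mathsf P_iE\mathsf P_l\|.$$

Apply Lemma B.1 with $(g,g')=(\beta/4-1/2,\beta/4)$, placing the larger resolution on the left. It gives $\mathbb E\|\mathsf P_iW\mathsf P_l\|\le CN^{-1/2}(K_iK_l)^{\beta/4}$. Hence

$$\mathbb E\Delta(\widetilde M-M)\le Cn^{-1/2}\Big(\sum_{i=0}^{r_0}e^{(\beta/4-s)\tau i}\Big)^2.\tag{A.2}$$

Suppose $[V],[V']\le1$. Put $u=M^{-1}V$, and let $u_K=(P_KMP_K)^{-1}P_KV$ be its Galerkin approximation, with the inverse taken on the range of $P_K$. Primes refer to $V'$ and tildes to $\widetilde M$.

Céa's lemma gives $\|u-u_K\|\le\sqrt{b/a}\,\rho^{r_0}$. Consequently $\|(\mathsf P_i-\mathsf P_{i-1})u_K\|\le C\rho^i$ for $0\le i\le r_0$. Galerkin orthogonality and the resolvent identity give

$$V'^*(u-u_K)=(u'-u'_K)^*M(u-u_K),\qquad V'^*(\tilde u_K-u_K)=\tilde u_K'^*(M-\widetilde M)u_K.$$

The first expression has norm at most $C\rho^{2r_0}$, and the same holds with $\widetilde M$ in place of $M$. Decomposing both outer factors into bands bounds the second by $C\Delta(M-\widetilde M)$. By (A.2) and homogeneity, for all $V,V'$,

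$$\mathbb E\|V'^*(\widetilde M^{-1}-M^{-1})V\|\le C[V][V']\times\begin{cases}n^{-1/2},&s>\beta/4,\\(\log n)^2n^{-2s/\beta},&s\le\beta/4.\end{cases}\tag{A.3}$$

Taking $V=V'=\Theta$ proves the bound on $\mathcal R^{\rm inv}_{N,j}$ when $s\ge\beta/4$.

**Step 3: Error growth in one solve.** Now let $s<\beta/4$. Choose

$$V=\Theta P_k,\qquad k=je^{C_0\sqrt{\log n}},\qquad t=r_0+r,\qquad r=\lfloor r_*-C_1\log\log n\rfloor.$$

Here $C_0=2\sqrt{s\lambda}/(\beta(p-s))$, and $C_1$ is fixed in Step 4. We have $t\le C\log n$ and $K_t\le jn^{1/\beta+o(1)}$. Thus each batch is large enough for (2.3).

Put $u=M^{-1}V$, $e_i=U_i-\mathsf P_iu$, and $\omega=2\rho/w$. The range of $U_i$ lies in that of $\mathsf P_i$, and $U_i=U_iP_k$ has rank at most $k$. Since $(1+\rho^2)I-\omega M=2\rho T$, iteration (2.4) becomes

$$e_{i+1}=2\rho\,\mathsf P_{i+1}Te_i-\rho^2e_{i-1}+f_{i+1}-\omega\,\mathsf P_{i+1}W_iU_i,$$

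where

$$f_{i+1}=-2\rho\,\mathsf P_{i+1}T(I-\mathsf P_i)u+\rho^2(\mathsf P_{i+1}-\mathsf P_{i-1})u.$$

Set $f_0=e_0$, and note that $e_{-1}=0$. By (A.1), $\|f_i\|\le C\rho^i$. In terms of the propagators of Lemma B.2,

$$e_i=\sum_{l=0}^i\Phi_{i,l}f_l-\omega\sum_{l=0}^{i-1}\Phi_{i,l+1}W_lU_l.\tag{A.4}$$

Define $B_i=1+\rho^{-i}\mathbb E\|e_i\|$ and $\nu_i=(K_i^\beta/N)^{1/2}$. Then $\nu_i\le Ce^{\beta\tau(i-r_0)/2}$. Because $K_l^{\beta/4}\rho^l$ increases geometrically,

$$\mathbb E\|D^{\beta/4}U_i\|\le C\sum_{l\le i}K_l^{\beta/4}\rho^l+K_i^{\beta/4}\mathbb E\|e_i\|\le CK_i^{\beta/4}\rho^iB_i.\tag{A.5}$$

The matrix $W_l$ is independent of $U_l$. Lemma B.1, with rank bound $K_{l+1}$, therefore gives

$$\mathbb E\|\mathsf P_{l+1}W_lU_l\|\le C\sqrt t\,\nu_l\rho^lB_l.$$

By (A.4) and Lemma B.2, $B_i\le Ct^2(1+\sum_{l<i}\nu_lB_l)$. The discrete Gronwall inequality yields

$$\max_{i\le t}B_i\le B:=Ct^2\prod_{l<t}(1+Ct^2\nu_l).$$

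The factors with $l\le r_0$ contribute $O((\log t)^2)$ to $\log B$. Each later factor contributes at most $\beta\tau(l-r_0)/2+C\log t$. Therefore

$$\log B\le\frac{\beta\tau r^2}4+C\sqrt{\log n}\,\log\log n.\tag{A.6}$$

**Step 4: Pairing the two solves.** Expanding (2.5) gives

$$\widehat\Psi_V-V^*M^{-1}V=-(U'-u)^*M(U-u)-U'^*W_*U.\tag{A.7}$$

By (A.4), we can write $U-u=F+Z$ and $U'-u=F+Z'$. Here $F$ is deterministic with $\|F\|\le Ct^2\rho^t$, and $Z=-\omega\sum_{l<t}\Phi_{t,l+1}W_lU_l$.

Set $\theta=\nu_t\sqrt{k/K_t}$. Let $A$ have rank at most $k$ and be independent of the first solve. Apply Lemma B.1 to each term of $A^*MZ$, now with rank bound $k$. The left factor $\Phi_{t,l+1}^*MA$ has range in that of $\mathsf P_{l+1}$. Using (A.5), and the fact that $\nu_l/\sqrt{K_l}$ increases in $l$, we obtain

$$\mathbb E\|A^*MZ\|\le C\sum_{l<t}t\rho^{t-l}\sqrt{\frac{tk}{K_l}}\,\nu_l\rho^lB\;\mathbb E\|A\|\le Ct^{5/2}\theta B\rho^t\,\mathbb E\|A\|.$$

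Use this with $A=U'-u$, for which $\mathbb E\|A\|\le CB\rho^t$. Use it again with the two solves interchanged and $A=F$. This gives

$$\mathbb E\|(U'-u)^*M(U-u)\|\le Ct^4\rho^{2t}(1+\theta B^2).$$

For the last term in (A.7), apply Lemma B.1 with $g=g'=(\beta-1)/4$. The sequence $K_l^g\rho^l$ is monotone, so $\mathbb E\|D^gU\|\le Ct(j^g+K_t^g\rho^tB)$. By independence,

$$\mathbb E\|U'^*W_*U\|\le C\sqrt{\frac{tk}N}\,\big(\mathbb E\|D^gU\|\big)^2\le Ct^{5/2}\Big(\sqrt{\frac k{jn}}+\theta B^2\rho^{2t}\Big).$$

We have $\log\theta\le-(\log n)/(2\beta)+C\sqrt{\log n}$, and $(\log n)/(2\beta)=\beta\tau r_*^2/2$. Together with (A.6), this shows

$$\log(\theta B^2)\le\frac{\beta\tau}2(r^2-r_*^2)+C\sqrt{\log n}\,\log\log n.$$

The constant here does not depend on $C_1$. The right side is therefore negative if $C_1$ is large enough. Moreover, $\sqrt{k/(jn)}=n^{-1/2+o(1)}\le\mathcal E(n)$, because $2s/\beta<1/2$. By (2.2),

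$$\mathbb E\|\widehat\Psi_V-V^*M^{-1}V\|\le C(\log n)^C\mathcal E(n).$$

**Step 5: Assembly.** Estimate $\Theta M^{-1}\Theta$ by

$$\widehat\Psi_V+\Theta\widetilde M^{-1}\Theta-V^*\widetilde M^{-1}V.$$

The additional error consists of three terms of the form (A.3), each with at least one factor $\Theta Q_k$. By (A.1) and the choice of $C_0$, their expected norms are at most $C(\log n)^2\mathcal E(n)$. This completes the bound on $\mathcal R^{\rm inv}_{N,j}$.

Finally, let $m>0$ and $s>0$, and take $p=s+m/2$. Replace the estimator of $\Theta M^{-1}\Theta$ by a nearest point $\Theta\check M^{-1}\Theta$ with $\check M\in\mathscr M$. Output the $j$th eigenvalue of $D^{m/2}\check MD^{m/2}$. Lemma B.3 gives the bound on $\mathcal R^{\rm eig}_{N,j}$. ∎

### Proof of Theorem 3.2

We use the method of two fuzzy hypotheses [24, Sec. 2.7.4] in the following form. Suppose two priors give data laws at total variation distance at most $1/2$. Suppose also that, with prior probability $1-o(1)$, a real functional lies within $\Delta/4$ of two respective values that are $\Delta$ apart. Then its minimax absolute error is at least $c\Delta$.

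Fix $c_1\in(0,1]$ with $(1+c_1)^{-m_+}\ge1-w/(2\bar a)$. Let

$$d=\lceil c_1j\rceil,\qquad \mathcal I=\{j,\dots,j+d-1\}\subset[j,2j],\qquad \Lambda=\operatorname{diag}_{k\in\mathcal I}\,(j/k)^{m_+/2}.$$

The functional $\mathcal F(M)=\|\Lambda(M^{-1})_{\mathcal{II}}\Lambda\|$ is $4^p$-Lipschitz as a function of $\Theta M^{-1}\Theta$. For $j=1$ it equals $\langle\phi_1,M^{-1}\phi_1\rangle$. It thus suffices to bound the risks for $\mathcal F$ and, when $m>0$, for $\ell_j/j^m$.

Outside the blocks specified below, $M$ is diagonal, with $M_{kk}=a$ for $k<j$ and $M_{kk}=\bar a$ otherwise. When $m>0$, it follows that $\ell_j$ is the lowest eigenvalue of $L$ on the indices $k\ge j$. The two priors are indexed by $\xi\in\{0,1\}$. The vector $h$ is uniform on $\{\pm d^{-1/2}\}^d$.

**Step 1: The term $n^{-1/2}$.** This is the usual second-moment argument for a spiked matrix; see [21]. Let

$$M_{\mathcal{II}}=\Lambda(\bar aI-\xi c_2n^{-1/2}hh^*)\Lambda.$$

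Then $M\in\mathscr M$ for large $n$, provided $R\ge2^s/a$. Both $1/\mathcal F$ and, when $m>0$, $\ell_j/j^m$ equal $\bar a-\xi c_2n^{-1/2}$.

By Lemma B.5, it is enough to consider the observation $\xi\varsigma hh^*+Z$, where $Z$ is a standard Gaussian matrix and $\varsigma^2=Cc_2^2j$. Let $h'$ be an independent copy of $h$. Since $\langle h,h'\rangle$ is $d^{-1}$-subgaussian, (B.2) gives

$$1+\chi^2=\mathbb Ee^{\varsigma^2\langle h,h'\rangle^2}\le(1-2\varsigma^2/d)^{-1/2}.$$

A sufficiently small $c_2$ yields the lower bound $cn^{-1/2}$.

**Step 2: A chain of random subspaces.** Let $r=\lceil r_*\rceil$ and $i_0=r_0+C_2$, where the integer $C_2\ge0$ is fixed in Step 4. Put $\delta=\rho^{i_0}$ and $\zeta=n^{-1/(4\beta)}$.

For $0\le i\le r$, *layer $i$* consists of the indices in $(K_{i_0+i},K_{i_0+i+1}]$. Its dimension $k_i$ is comparable to $K_{i_0+i}$, with constants depending only on $\tau$. For large $n$, all layers lie in $(2j,N]$.

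Let $X_0\in\mathbb R^{k_0\times d}$ be a fixed isometry. For $1\le i\le r$, draw $X_i\in\mathbb R^{k_i\times d}$ with i.i.d. $\mathcal N(0,(1-\zeta)^2/k_i)$ entries, conditioned on $\|X_i\|\le1$. These matrices are independent of each other and of $h$. Since $\sqrt{d/k_i}\le C\zeta^2$, inequality (B.1) shows that with probability $1-o(1)$ all their singular values lie in $[1-2\zeta,1]$.

On $\mathcal I$ and the layers, set $M=\bar aI-wT$. Here $T$ is symmetric and block tridiagonal, and its nonzero blocks on or below the diagonal are

$$T_{\mathcal{II}}=\frac{\bar a}w(I-\Lambda^2),\qquad T_{0,\mathcal I}=\delta X_0\Lambda,\qquad T_{i+1,i}=\tfrac12X_{i+1}X_i^*,\qquad T_{r,r}=\tfrac\xi2(X_rh)(X_rh)^*.$$

In each block row, the block norms sum to at most one. Hence $aI\preceq M\preceq bI$.

Let $M'$ be the principal submatrix on the layers. Lemma B.4 gives $\|(M^{-1})_{il}\|\le C\rho^{|i-l|}$ for layers $i,l$, and likewise for $M'^{-1}$. Block inversion gives

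$$(M^{-1})_{i,\mathcal I}=w\delta\,(M'^{-1})_{i0}X_0\Lambda\,(M^{-1})_{\mathcal{II}},\qquad\text{so}\qquad\|(M^{-1})_{i,\mathcal I}\|\le C\rho^{i_0+i}.$$

Assign frequency $K_0$ to $\mathcal I$ and frequency $K_{i_0+i}$ to layer $i$. We have shown that the block of $M^{-1}$ between frequencies $K_l\le K_{l'}$ has norm at most $C(K_l/K_{l'})^s$. Each block spans a frequency ratio of at most $\max\{2,e^\tau\}$. Summing two geometric series proves the second condition in (2.1) for $R\ge R_0(a,b,s)$. Both priors are therefore supported on $\mathscr M$.

**Step 3: Separation.** Put $G=X_0^*M'^{-1}X_0$. Taking a Schur complement gives

$$1/\mathcal F(M)=\bar a-w^2\delta^2\|G\|.\tag{A.8}$$

If $m>0$, the number $z=\ell_j/j^m$ is at most $\bar a$, and $M-z(D/j)^{-m}$ is positive semidefinite and singular on the coupled block. On the layers, $\|(D/j)^{-m}\|\le n^{-m/\beta}$. The Schur complement on $\mathcal I$ is

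$$\Lambda\Big[(\bar a-z)I-w^2\delta^2X_0^*\big(M'-z(D/j)^{-m}\big)^{-1}X_0\Big]\Lambda.$$

Its smallest eigenvalue is zero, so

$$\ell_j/j^m=\bar a-w^2\delta^2\big(\|G\|+O(n^{-m/\beta})\big).\tag{A.9}$$

Suppose first that all the $X_i$ are isometries. Then $G=g_0(I-hh^*)+g_\xi hh^*$, where $g_\xi$ is the first diagonal entry of the inverse of a scalar tridiagonal matrix of order $r+1$. That matrix has off-diagonal entries $-w/2$ and diagonal entries $\bar a$, except that the last is $\bar a-\xi w/2$.

The first column of its inverse, indexed by $0\le i\le r$, is proportional to $\rho^i-\rho^{2r+2-i}$ when $\xi=0$. It is proportional to $\rho^i+\rho^{2r+1-i}$ when $\xi=1$. Normalizing gives

$$g_0=\frac{2\rho}w\,\frac{1-\rho^{2r+2}}{1-\rho^{2r+4}},\qquad g_1=\frac{2\rho}w\,\frac{1+\rho^{2r+1}}{1+\rho^{2r+3}},\qquad g_1-g_0\ge c\rho^{2r}.$$

On the event from Step 2, replacing each $X_i$ by its polar isometry changes $M'$ by $O(\zeta)$ in norm. Thus $\|G\|=g_\xi+O(\zeta)$ on that event.

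Since $\rho^{2r}=e^{-O(\sqrt{\log n})}$, the errors $\zeta$ and, for $m>0$, $n^{-m/\beta}$ are $o(\rho^{2r})$. By (A.8) and (A.9), each functional concentrates near two values whose distance is at least

$$c\,\delta^2\rho^{2r}\asymp\rho^{2(r_0+r_*)}.\tag{A.10}$$

**Step 4: Indistinguishability.** Take $\epsilon_0$ small enough for Lemma B.6, and put $\varsigma_i^2=\epsilon_0^2e^{-\beta\tau i}k_i$. We have $Nk_i^{-\beta}\le Ce^{-\beta\tau(C_2+i)}$, with $C$ independent of $C_2$.

The only unknown blocks are $T_{i+1,i}$ and $T_{r,r}$. For $C_2$ large enough, Lemma B.5 therefore reduces the problem to the observations in Lemma B.6. Our choice of $r$ gives

$$e^{-\beta\tau r^2}\le n^{-1/\beta},\qquad \varsigma_r^2/d\le Cn^{1/\beta}e^{-(\beta-1)\tau r}.$$

Lemma B.6 shows that the total variation distance tends to zero, uniformly in $j$. Now (A.10) and (2.2) give the second term of $\mathcal E(n)$. ∎

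### Proof of Corollary 3.3

Take $j=1$ and $p=m/2>s$, so that $\Theta M^{-1}\Theta=L^{-1}$. For any operator $E$,

$$c\,|\langle\phi_1,E\phi_1\rangle|\le\|E\mathcal C'^{1/2}\|_F\le C\|E\|.$$

Apply Theorem 3.1 and the scalar statement in Theorem 3.2. ∎

### Proof of Theorem 3.4

**Nonzero order.** The class $\mathscr M$ grows when $s$ decreases. For $m>0$ we may therefore assume $s<m/2$. Theorem 3.1 then estimates $L^{-1}$ in operator norm at an algebraic rate.

For $m<0$, Lemma B.1 gives $\mathbb E\|\widehat L-L\|\le C(K^{m/2}+\sqrt{K^\beta/N})$. This is algebraic for $K=N^{1/(2\beta)}$.

In either case, replace the estimate by the positive part of its symmetrization, which at most doubles the error. The resolvent identity, together with $(I+L)^{-1}=I-(I+L^{-1})^{-1}$, then gives an algebraic rate for $(I+L)^{-1}$.

Let $0\preceq A,A'\preceq I$. By Jackson's theorem, a $1$-Lipschitz function on $[0,1]$ is within $C/k$ of a trigonometric polynomial of degree $k$ whose coefficient at frequency $l\ne0$ is $O(1/|l|)$. Also $\|e^{\mathrm ilA}-e^{\mathrm ilA'}\|\le|l|\,\|A-A'\|$. Hence the spectral measures of $A$ and $A'$ at $\phi_1$ are within $C/k+Ck\|A-A'\|$ in $\mathsf W_1$. Optimizing over $k$ proves the claim.

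**Upper bound for $m=0$.** Put $p=s/2$. Applying the Schur test to dyadic blocks in (2.1) gives $\|D^pM^{-1}D^{-p}\|\le C$ on $\mathscr M$.

Apply Theorem 3.1 with $j=1$ and regularity $s/4$, and then take a nearest point $\check M$ in the original class. The error $\Delta=\|D^{-p}(\check M^{-1}-M^{-1})D^{-p}\|$ satisfies $\mathbb E\Delta\le CN^{-c}$. Telescoping yields

$$|\langle\phi_1,(\check M^{-k}-M^{-k})\phi_1\rangle|\le C^k\Delta.$$

Let $f$ be $1$-Lipschitz with $f(0)=0$. By Jackson's theorem, $z\mapsto f(z/(1+z))$ is within $C/k$ of a polynomial of degree $k$ on $[1/b,1/a]$. That polynomial is uniformly bounded there, so its coefficients are at most $C^k$. Therefore $\mathsf W_1(\mu_{\check M},\mu_M)\le C/k+C^k\Delta$. Take $k$ to be a small multiple of $\log N$.

**Lower bound for $m=0$.** Let $A_r$ be the adjacency matrix of the path through $\phi_1,\phi_2,\phi_4,\dots,\phi_{2^{r-1}}$, and put $M_r=\bar aI-(w'/2)A_r$. Choose $w'\in(0,w]$ so small that the value of $\rho$ associated with $[\bar a-w',\bar a+w']$ is at most $2^{-s}$. Lemma B.4 shows that $M_r\in\mathscr M$ for all $r$, provided $R\ge R_0(a,b,s)$.

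Take $r=\lceil\log_2N\rceil$. The Kullback–Leibler divergence between the data laws for $M_r$ and $M_{r+1}$ is at most $CN4^{-\alpha r}=o(1)$.

At $\phi_1$, the spectral measure of $A_r/2$ is supported on the points $\cos(\pi l/(r+1))$. That of $A_{r+1}/2$ has mass $2\sin^2\vartheta_l/(r+2)$ at $\cos\vartheta_l$, where $\vartheta_l=\pi l/(r+2)$.

Since $(r+1)\vartheta_l=\pi l-\vartheta_l$, every atom with $\vartheta_l\in[\pi/4,3\pi/4]$ lies at distance at least $c/r$ from the first support. These atoms have total mass at least $c$. The map $z\mapsto(1+\bar a-w'z)^{-1}$ is bi-Lipschitz on $[-1,1]$, so $\mathsf W_1(\mu_{M_r},\mu_{M_{r+1}})\ge c/r$. Le Cam's two-point inequality completes the proof. ∎

## Appendix B. Supporting Lemmas

We use three standard facts.

First, let $Z$ be a $k\times d$ standard Gaussian matrix with $d\le k$. By [8, Thm. II.13], each of the bounds

$$s_{\max}(Z)\le\sqrt k+\sqrt d+z,\qquad s_{\min}(Z)\ge\sqrt k-\sqrt d-z\tag{B.1}$$

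fails with probability at most $e^{-z^2/2}$. Moreover, $\mathbb E\|Z\|\le\sqrt k+\sqrt d$.

Second, let $S$ be $\sigma^2$-subgaussian. Integrating its moment generating function against a Gaussian gives

$$\mathbb Ee^{\varsigma^2S^2}\le(1-2\varsigma^2\sigma^2)^{-1/2}\qquad\text{if }2\varsigma^2\sigma^2<1.\tag{B.2}$$

Third, let $\pi\propto e^{-\mathcal V}$ and $\pi'\propto e^{-\mathcal V'}$ be probability measures on the same Euclidean convex body, with smooth potentials and $\nabla^2\mathcal V\succeq kI$. The transport and logarithmic Sobolev inequalities [3] give

$$\mathsf W_1(\pi,\pi')^2\le\frac2k\,\mathrm{KL}(\pi'\|\pi)\le\frac1{k^2}\sup\|\nabla\mathcal V-\nabla\mathcal V'\|^2.\tag{B.3}$$

They also imply that every centered linear functional of norm at most one is $k^{-1}$-subgaussian under $\pi$.

**Lemma B.1 (Regression Noise).** *Let $W$ be as in (2.3). Let $A,B$ be fixed operators of rank at most $d$, with ranges in that of $P_K$. If $g+g'=\alpha-m$ and $g,g'\ge-m/2$, then*

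$$\mathbb E\|A^*WB\|\le C\sqrt{d/N'}\,\|D^gA\|\,\|D^{g'}B\|.$$

*The pairs $(\beta/4-1/2,\beta/4)$ and $((\beta-1)/4,(\beta-1)/4)$ are admissible and have positive entries.*

*Proof.* The last assertion follows from $\alpha>1/2+m_+$.

Let $K^*=\lfloor N'/2\rfloor$, and let $X$ be the $K^*\times N'$ design matrix. Write $X=\operatorname{diag}(\sigma_k)Z_0$ with $Z_0$ standard Gaussian, and put $S=1/s_{\min}(Z_0)$. By [13, Prop. 10.2],

$$\mathbb ES\le\frac{e\sqrt{N'}}{N'-K^*}\le\frac{2e}{\sqrt{N'}}.$$

The residuals $P_K(LQ_{K^*}x_i+\eta_i)$ are i.i.d. centered Gaussian vectors, independent of $X$. Their covariance $\Gamma$ satisfies $\|\Gamma\|\le\gamma^2+C(K^*)^{m_++m-2\alpha}\le C$.

Given $X$, the least-squares error is thus centered Gaussian with covariance $(XX^*)^{-1}\otimes\Gamma$. This is dominated by the covariance of an array of independent entries with standard deviation $CSk^\alpha$ in column $k$.

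The conditions on $g,g'$ imply $\min\{i,k\}^\alpha(ik)^{-m/2}\le i^gk^{g'}$. Hence the lower triangle of $W$ and its strict upper triangle each have conditional covariance dominated by that of $CS\,D^gZD^{g'}$, where $Z$ is standard Gaussian.

For centered Gaussians, covariance domination implies domination of expected seminorms, by Jensen's inequality. Finally, rotational invariance gives

$$\mathbb E\|A^*D^gZD^{g'}B\|\le2\sqrt d\,\|D^gA\|\,\|D^{g'}B\|.$$

Add the two triangles and average over $X$. ∎

**Lemma B.2 (Stability Under Refinement).** *Let $T=T^*$ with $\|T\|\le1$. Define $\Phi_{l-1,l}=0$, $\Phi_{l,l}=\mathsf P_l$, and*

$$\Phi_{i+1,l}=2\rho\,\mathsf P_{i+1}T\Phi_{i,l}-\rho^2\Phi_{i-1,l}.$$

*Then $\Phi_{i,l}=\Phi_{i,l}\mathsf P_l$ and $\|\Phi_{i,l}\|\le(i-l+1)\rho^{i-l}$.*

*Proof.* The first assertion follows by induction. For the second, fix $z\in H$ and put $z_i=\rho^{l-i}\Phi_{i,l}z$. Then $z_i$ lies in the range of $\mathsf P_i$, and $z_{i+1}+z_{i-1}=2\mathsf P_{i+1}Tz_i$.

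Consider the energy $E_i=\|z_i\|^2+\|z_{i-1}\|^2-2\langle z_i,Tz_{i-1}\rangle$. Because the projections are nested,

$$E_{i+1}-E_i=-2\langle z_{i+1}-z_{i-1},(I-\mathsf P_{i+1})Tz_i\rangle=0.$$

Therefore $(\|z_i\|-\|z_{i-1}\|)^2\le E_i=E_l\le\|z\|^2$. Summing the increments proves the bound. ∎

**Lemma B.3 (Eigenvalue Stability).** *Let $m>0$ and $p=s+m/2$. For $M,\check M\in\mathscr M$ and every $j$, the corresponding eigenvalues satisfy*

$$|\ell_j-\check\ell_j|\le Cj^m\|\Theta_j(M^{-1}-\check M^{-1})\Theta_j\|.$$

*Proof.* Write $D_j=D/j$. The max–min principle gives

$$\frac{j^m}{\ell_j}=\max_{F\subset\mathcal H^{m/2},\ \dim F=j}\ \ \min_{0\ne v\in F}\frac{\langle v,M^{-1}v\rangle}{\|D_j^{m/2}v\|^2}.$$

A maximizing space $F$ is spanned by vectors $v_1,\dots,v_j$ with $D_j^{-m}M^{-1}v_i=(j^m/\ell_i)v_i$. These vectors are orthogonal for $\langle\cdot,M^{-1}\cdot\rangle$, and $\ell_i/j^m\le b$. Thus each $v\in F$ equals $D_j^{-m}M^{-1}v'$ for some $v'\in F$ with $\|v'\|\le C\|v\|$.

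Suppose that $\|Q_Kv\|\le C(j/K)^\sigma\|v\|$ for all $v\in F$ and all $K\ge j$. This holds for $\sigma=0$. Split $v'$ into $P_jv'$, dyadic bands between $j$ and $K$, and $Q_Kv'$. Then (2.1) gives

$$\|Q_Kv\|\le(j/K)^m\|Q_KM^{-1}v'\|\le C\big(1+\log(K/j)\big)(j/K)^{m+\min\{\sigma,s\}}\|v\|.$$

So $\sigma$ can be replaced by $\min\{\sigma,s\}+3m/4$. After a number of steps depending only on $s/m$, we reach $\sigma=s+3m/4>p$. A dyadic sum then gives $\|\Theta_j^{-1}v\|\le C\|v\|$ on $F$.

Let $\Delta=\|\Theta_j(M^{-1}-\check M^{-1})\Theta_j\|$. On $F$ we now have $\langle v,\check M^{-1}v\rangle\ge(1-C\Delta)\langle v,M^{-1}v\rangle$. Hence $1/\check\ell_j\ge(1-C\Delta)/\ell_j$. Interchange the two operators and use $\ell_j,\check\ell_j\asymp j^m$. ∎

**Lemma B.4 (Decay of Tridiagonal Inverses; cf. [10]).** *If $M$ is block tridiagonal and $aI\preceq M\preceq bI$, then*

$$\|(M^{-1})_{il}\|\le\frac{2\rho^{|i-l|}}{\sqrt{ab}\,(1-\rho)}.$$

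*Proof.* With $\mathsf T_k$ the Chebyshev polynomials,

$$M^{-1}=(ab)^{-1/2}\Big(I+2\sum_{k\ge1}\rho^k\mathsf T_k(T)\Big).$$

Each $\mathsf T_k(T)$ has norm at most one, and its $(i,l)$ block vanishes when $k<|i-l|$. ∎

**Lemma B.5 (Comparison of Experiments).** *Suppose that $M=M_0+E$, where $M_0$ is known. Suppose that $E$ ranges over a linear space of symmetric matrices supported on entries with $i,k\le N$ and $A^{-1}\le i/k\le A$. Consider the observation $\mathcal B(E)+Z$, where $\mathcal B$ is linear and $Z$ is standard Gaussian. There is a constant $C_A$ with the following property. If*

$$\|\mathcal B(E)\|^2\ge C_AN\sum_{i,k}k^{1-\beta}E_{ik}^2\qquad\text{for all such }E,$$

*then, for any two priors, the total variation distance in model (1.1) exceeds the distance for this observation by at most $e^{-N/2}$.*

*Proof.* Let $X$ contain the first $N$ coordinates of the inputs. By (B.1), $XX^*\preceq9N\operatorname{diag}(\sigma_k^2)$, except with probability $e^{-N/2}$.

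Condition on inputs in this event and subtract the known part of the outputs. After scaling by $1/\gamma$, the informative coordinates are $\mathcal A(E)+Z'$, where $\mathcal A(E)=\gamma^{-1}D^{m/2}ED^{m/2}X$ and $Z'$ is standard Gaussian. Since $2m-2\alpha=1-\beta$, we have $\|\mathcal A(E)\|_F\le\|\mathcal B(E)\|$ for a suitable $C_A$.

Thus $\mathcal A=\mathcal S\mathcal B$ for a contraction $\mathcal S$. Applying $\mathcal S$ to $\mathcal B(E)+Z$ and adding independent $\mathcal N(0,I-\mathcal S\mathcal S^*)$ noise simulates the outputs. Such a randomization cannot increase total variation. ∎

**Lemma B.6 (The End of the Chain Is Hidden).** *Let $k_0,\dots,k_r\ge d$ be integers with $A^{-1}\le k_{i+1}/k_i\le A$. Put $\epsilon_i=\epsilon_0e^{-\beta\tau i/2}$ and $\varsigma_i=\epsilon_i\sqrt{k_i}$. Let $X_0,\dots,X_r$ and $h$ be as in Step 2 of the proof of Theorem 3.2, and put $v=X_rh$. Observe*

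$$Y_i=\varsigma_iX_{i+1}X_i^*+Z_i\quad(0\le i<r),\qquad Y_r=\xi\varsigma_rvv^*+Z_r,$$

*with independent standard Gaussian matrices $Z_i$. If $\epsilon_0$ is small enough, depending only on $A$ and $\beta\tau$, the laws for $\xi=0$ and $\xi=1$ are within total variation distance*

$$\sum_{i<r}e^{-k_i/2}+C\Big(\frac{\varsigma_r^2}{d}e^{-\beta\tau r^2}+\epsilon_r^2\Big)^{1/2}.$$

*Proof.* The law of $(Y_i)_{i<r}$ does not depend on $\xi$. By (B.1), $\|Y_i\|\le C\sqrt{k_i}$ for all $i<r$, outside an event of probability at most $\sum_{i<r}e^{-k_i/2}$. Fix observations satisfying these bounds.

*Log-concavity.* The posterior $\pi$ of $(X_1,\dots,X_r)$ is supported on the convex body $\{\|X_i\|\le1\text{ for all }i\}$. Its potential is

$$\sum_{i=1}^r\frac{k_i\|X_i\|_F^2}{2(1-\zeta)^2}+\sum_{i=0}^{r-1}\frac12\|Y_i-\varsigma_iX_{i+1}X_i^*\|_F^2.$$

The gradient of the $i$th interaction with respect to $X_{i+1}$ is $-\varsigma_iY_iX_i+\varsigma_i^2X_{i+1}X_i^*X_i$. The gradient with respect to $X_i$ is analogous. On the support, both are Lipschitz in Frobenius norm with constant

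$$C(\varsigma_i\|Y_i\|+\varsigma_i^2)\le C\epsilon_ik_i.$$

For small $\epsilon_0$, the Hessian of the potential therefore dominates $\operatorname{diag}(k_iI/2)$. Let $\bar X=\mathbb E_\pi X_r$. Rescaling the blocks shows that

$$\langle E,X_r-\bar X\rangle_F\ \text{ is }(2/k_r)\text{-subgaussian whenever }\|E\|_F\le1.\tag{B.4}$$

*Decay of the posterior mean.* Fix a unit vector $z\in\mathbb R^d$, and let $O=I-2zz^*$. Let $\pi'$ be the law of $(X_1O,\dots,X_rO)$ under $\pi$. It has the same potential as $\pi$, with $X_0$ replaced by $X_0O$.

We compare $\pi$ and $\pi'$ by Dobrushin's coupling argument [11]. Choose a coupling that minimizes $\sum_{i=1}^r\Delta_i$, where $\Delta_i=\mathbb E\|X_i-X_i'\|_F$. Set $\Delta_0=\|X_0-X_0O\|_F=2$ and $\Delta_{r+1}=0$.

Given the other blocks, the potential for block $i$ has Hessian at least $k_iI$. By (B.3) and the Lipschitz bound above, the two conditional laws of block $i$ are within $\mathsf W_1$ distance $C\epsilon_i$ times the sum of the Frobenius distances between the corresponding neighbors.

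Resample block $i$ from an optimal coupling of these conditional laws. This preserves both marginals and every $\Delta_l$ with $l\ne i$. Minimality therefore implies

$$\Delta_i\le C\epsilon_i(\Delta_{i-1}+\Delta_{i+1}),\qquad1\le i\le r.$$

If $2C\epsilon_0\le1$, backward induction gives $\Delta_i\le2C\epsilon_i\Delta_{i-1}\le e^{-\beta\tau i/2}\Delta_{i-1}$. On the other hand, $\Delta_r\ge\|\bar X-\bar XO\|_F=2\|\bar Xz\|$. Since $z$ was arbitrary,

$$\|\bar X\|\le e^{-\beta\tau r^2/4}.\tag{B.5}$$

*The last observation.* Now let $(X_r,h)$ and $(X_r',h')$ be independent draws from the posterior. The vector $h$ retains its prior law and is independent of $X_r$. With $v'=X_r'h'$, the conditional chi-square divergence of $Y_r$ under $\xi=1$ from pure noise satisfies

$$1+\chi^2=\mathbb E\exp\big(\varsigma_r^2\langle v,v'\rangle^2\big).$$

Decompose

$$\langle v,v'\rangle=\langle h,\bar X^*\bar Xh'\rangle+\langle(X_r-\bar X)h,v'\rangle+\langle\bar Xh,(X_r'-\bar X)h'\rangle.$$

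Given $h'$, the first term is $(\|\bar X\|^4/d)$-subgaussian. By (B.4), the second is $(2/k_r)$-subgaussian given $(h,v')$, and so is the third given $(h,h')$. Hölder's inequality and (B.5) show that the sum is $\sigma^2$-subgaussian with

$$\sigma^2=C\big(e^{-\beta\tau r^2}/d+1/k_r\big).$$

If $\varsigma_r^2\sigma^2\le1/4$, then (B.2) bounds the conditional total variation distance by $C\varsigma_r\sigma$. Otherwise that bound is trivial. Averaging over $(Y_i)_{i<r}$ proves the lemma. ∎
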